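\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\qcost}{\mathcal{C}}
\newcommand{\QWIN}{\mathsf{QWINDOW}}
\newcommand{\QPAIR}{\mathsf{QPAIR}}
\newcommand{\QLOC}{\mathsf{QLOCATE}}
\newcommand{\QSCALE}{\mathsf{QSCALE}}
\newcommand{\QGAP}{\mathsf{QGAP}}

\title{Spectral Gaps with an Optimal Number of Block-Encoding Queries}
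\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta_k=\lambda_k-\lambda_{k+1}>0$ be the $k$-th spectral gap of an $N\times N$ Hermitian matrix. Carrera Vazquez and Sobczyk approximate the gap and its midpoint to error $\epsilon\Delta_k$ with $\widetilde O(Na^2/(\epsilon\Delta_k)^2)$ queries to a block-encoding of normalization $a$. We show that, for exact block-encodings and failure probability $\delta\le1/4$, the query complexity is
\[
\Theta\left(\frac{a}{\Delta_k}\left[\sqrt{k(N-k)}+\frac{\sqrt{N\log(1/\delta)}+\log N\,\log(1/\delta)}{\epsilon}\right]\right).
\]
The algorithm needs no prior information on the spectrum. The lower bound holds for all $N$ and $k$, when $\epsilon\le1/25$ and the gap is at most a fixed fraction of $a$. The optimal algorithm is analyzed in terms of queries only. A variant loses logarithmic factors, but it is gate-efficient, tolerates encoding errors, and uses $O(\log N+b)$ qubits for an encoding with $b$ ancillas. For matrices of norm at most $1/2$ that are stored in QRAM, it lowers the total complexity from $\widetilde O(N^2/(\epsilon\Delta_k)^2)$ to $\widetilde O\big(N(\sqrt{\min\{k,N-k\}}+1/\epsilon)/\Delta_k\big)$.
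\end{abstract}

\section{Introduction}

Many eigenvalue computations need only to know where, and how widely, the spectrum separates after a prescribed number of eigenvalues. This information gives the splitting point of a divide-and-conquer eigensolver, the cut-off in principal component analysis, and the Fermi level in an electronic structure calculation. We study the task in the form given by Carrera Vazquez and Sobczyk \cite{CS}.

\begin{problem}[Gap and midpoint]\label{prob}
Let $H$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, let $k\in[N-1]$, and suppose that $\Delta_k=\lambda_k-\lambda_{k+1}$ is positive. Put $\mu_k=(\lambda_k+\lambda_{k+1})/2$. For a given $\epsilon\in(0,1)$, find $\widetilde\Delta_k$ and $\widetilde\mu_k$ with
\[
|\widetilde\Delta_k-\Delta_k|\le\epsilon\Delta_k,\qquad |\widetilde\mu_k-\mu_k|\le\epsilon\Delta_k/2 .
\]
The algorithm receives neither a lower bound on $\Delta_k$ nor an approximate eigenvector.
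\end{problem}

Our goal is to determine, up to a constant factor, how many block-encoding queries this takes.

\subsection{Existing algorithms and complexity bounds}

Write $\delta$ for the failure probability and $L=\log(1/\delta)$. Suppose that $\|H\|\le1/2$ and that $H$ has a block-encoding with normalization $a$, $b$ ancillas and gate cost $\qcost$. The main theorem of \cite{CS} solves Problem~\ref{prob} with $O(\log N+b)$ qubits and total complexity
\begin{equation}\label{eq:old}
\widetilde O\left(N^2+\frac{Na^2b\,\qcost}{\epsilon^2\Delta_k^2}\right),
\end{equation}
at encoding error $\Theta(\epsilon^2\Delta_k^2/(a^2N))$. The method scans a grid of shifts. It checks that a shift is far from the spectrum by estimating a smallest singular value, and then counts the eigenvalues below it. The same paper proves a lower bound for non-symmetric matrices with entrywise access, and asks for matching upper and lower bounds.

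More is known at the ends of the spectrum. An extreme eigenvalue can be estimated to error $\eta$ with $\widetilde O(a\sqrt N/\eta)$ queries \cite{LT,Kerzner,MdW}. Jeffery and Witteveen \cite{JW} removed the logarithmic overhead (see also \cite{Bae}). With a maximally entangled guiding state, their bound is $O(a\sqrt N L/\eta)$. Somma and de Wolf \cite{SdW} proved a matching lower bound for the guided problem in sufficiently large dimension. In terms of the dimension, their instances give $\Omega(a\sqrt{NL}/\eta)$ for $L$ up to a small multiple of $N$. These results leave the dependence on $\delta$ undetermined in the unguided problem, even for one extreme eigenvalue.

Connolly, Herbert and Sorci \cite{CHS} estimate the leading singular gap $\Delta$ of a Markov chain to relative error $\epsilon$ with $\widetilde O(\sqrt N L/(\epsilon\Delta))$ queries, and \cite{Bandits} locates the ground-state gap of a Hamiltonian. For interior indices, the factor $\sqrt{k(N-k)}$ is familiar from the order statistics of a list \cite{NW}. Gao, Ji and Wang \cite{GJW} find the $k$ lowest energies of a Hamiltonian whose eigenbasis is known.

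\subsection{Contributions and methodology}

We use the standard input model of \cite{GSLW,CGJ}.

\begin{definition}[Block-encoding]
A unitary $U_H$ is an $(a,b,\epsilon_{\rm enc})$-block-encoding of $H$, where $a\ge\|H\|$, if
$\|H-a(\bra{0^b}\otimes I)U_H(\ket{0^b}\otimes I)\|\le\epsilon_{\rm enc}$. It is \emph{exact} if $\epsilon_{\rm enc}=0$.
\end{definition}

\begin{theorem}[Summary of Theorems \ref{thm:main}, \ref{thm:gates} and \ref{thm:lower}]\label{thm:summary}
Let $\delta\in(0,1/4]$ and $L=\log(1/\delta)$.
\begin{enumerate}
\item Given an exact block-encoding, Algorithm~\ref{alg:gap} solves Problem~\ref{prob} with probability at least $1-\delta$ within
\begin{equation}\label{eq:main}
O\left(\frac{a}{\Delta_k}\left[\sqrt{k(N-k)}+\frac{\sqrt{NL}+L\log N}{\epsilon}\right]\right)
\end{equation}
queries.
\item For all $N,k,\delta$, all $\epsilon\le1/25$ and all $\Delta\le a/4$, this is optimal up to an absolute constant on the class of inputs with $\Delta_k\in[\Delta,2\Delta]$.
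\item A variant with $O(\log N+b)$ qubits needs only encoding error $\Theta(\epsilon\Delta_k)$ and has total complexity
\[
\widetilde O\left(\frac{a\,(\qcost+b+\log N)}{\Delta_k}\left[\sqrt{k(N-k)}+\frac{\sqrt N}{\epsilon}\right]\right).
\]
\end{enumerate}
\end{theorem}

Part 3 improves \eqref{eq:old} in the model of \cite{CS}, with the same output guarantees. The term $N^2$ disappears, the dependence on $a/\Delta_k$ and on $1/\epsilon$ becomes linear, and $1/\epsilon$ is multiplied only by $\sqrt N$. Part 1 concerns queries alone: its circuits use at least $2N$ qubits, and we do not bound their other gates.

In \eqref{eq:main}, the term that depends on $k$ involves neither $\epsilon$ nor $\delta$. The reason for $\epsilon$ is simple. Once a point in the gap is known, refining an endpoint only requires deciding whether a window is empty. The remaining difficulties are the following.

\subsubsection*{Counting with small error}
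For Boolean inputs, small error is cheap because marked items can be found and crossed out \cite{BCWZ,dW}. Unknown eigenvectors cannot be crossed out, and a smooth filter marks some of them only partially. We let fermions hop between two copies of $\mathbb C^N$ at rates given by the filter. By the exclusion principle, each eigenvector is counted at most once.

\subsubsection*{Amortized filters}
A polynomial filter with transition width $\eta$ and error $2^{-\ell}$ costs $O(a\ell/\eta)$ queries per call. We implement $T$ calls together with $O((T+\ell\log\ell)a/\eta)$ queries. This uses the transducers of Belovs, Jeffery and Yolcu \cite{BJY}, which also underlie \cite{JW}. Two further ingredients come from recent work: combining reuse circuits of different lengths to gain precision (see \cite{An} and the references there), and transducers for Cayley transforms (see \cite{Patel}). We prove the versions we need, and construct a rational filter for which they give the stated cost.

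\subsubsection*{Stopping at an unknown scale}
Trying the scales $\eta=a2^{-s}$ in turn, with a union bound over $s$, would add $\log\log(a/\Delta_k)$ to $L$. We avoid this with a stopping test of fixed confidence whose false-acceptance probabilities are summable over all scales, for every fixed matrix.

\subsubsection*{Lower bounds}
The two square-root terms follow from known degree bounds \cite{NW,BCWZ} by a reduction of the kind used in \cite{SdW}. The term $\sqrt{NL}$ is essentially due to that paper. The term $L\log N$ has no Boolean counterpart, and we derive it from the subharmonicity of the logarithm of the acceptance probability. It shows, for instance, that at $\delta=2^{-N}$ the cost of estimating the largest eigenvalue is $\Theta(aN\log N/\eta)$, for $\eta\le a/20$ (Corollary~\ref{cor:top}).

\subsection{Notation}
Throughout, $N\ge2$, $\delta\in(0,1/4]$, and $\log$ has base two. We write
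\[
L=\log(1/\delta),\qquad \Gamma(L)=\sqrt{NL}+L\log N .
\]
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Eigenvalues are counted with multiplicity. For a closed interval $\cI$, the set $\cI^\eta$ is its closed $\eta$-neighborhood. Implied constants are absolute, and $\widetilde O$ hides polylogarithmic factors in $N,a,1/\Delta_k,1/\epsilon,1/\delta$.

\subsection{Model of computation}
A query is a possibly controlled use of $U_H$ or $U_H^\dagger$. When we count queries, input-independent operations are free. The encoding is exact unless stated otherwise. For an algorithm that does not know $\Delta_k$, a cost bound means that with probability at least $1-\delta$ it halts within that cost \emph{and} is correct.

When we count gates, we follow \cite{CS}. Then $N$ is a power of two, and an $(a,b,\epsilon_{\rm enc})$-block-encoding is available on request, at a cost $\qcost(U_H;\epsilon_{\rm enc})$ that is nonincreasing in $\epsilon_{\rm enc}$. We count one- and two-qubit gates, and not the classical computation of their angles.

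To simulate a circuit to error $\tau$ is to reproduce its output vector to distance $\tau$, with measurements deferred. This changes probabilities by at most $2\tau$.

\subsection{Outline}
Section~\ref{sec:sub} develops the subroutines and Section~\ref{sec:main} assembles the algorithms. Section~\ref{sec:qram} treats QRAM, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes. Standard facts on block-encodings are stated in Appendix~\ref{app}.

\section{Main subroutines}\label{sec:sub}

\subsection{Counting with fermions}

We first assume that an ideal filter $P$ is available. Nothing is assumed about its eigenvalues other than those equal to $0$ or $1$. The split into a large-count and a small-count regime follows the Boolean algorithms of \cite{BCWZ,dW}.

\begin{lemma}\label{lem:fermion}
Let $P\in\mathbb C^{N\times N}$ be Hermitian, given by an exact block-encoding of normalization $1$, and let $k\in[N]$.
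\begin{enumerate}
\item[(i)] There is a test with $O(\sqrt{N(k+L)}+L)$ calls that has the following guarantees. If $\operatorname{rank}P<k$, it accepts with probability at most $\delta k^{-3}$. If $\dim\ker(P-I)\ge j\ge k$, it rejects with probability at most $\delta j^{-3}$.
\item[(ii)] If $1$ is an eigenvalue of $P$, then $O(\sqrt{NL}+L)$ calls prepare a mixed state on $\mathbb C^N$ with weight at least $1-\delta$ on the range of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m=k+\lceil L\rceil$ and $M=256m$.

\emph{The ideal evolution.} Take $2N$ fermionic modes with annihilation operators $\alpha_1,\dots,\alpha_N$, $\beta_1,\dots,\beta_N$, and set
\[
J=\sum_{i,j}P_{ij}\alpha_i^\dagger\beta_j,\qquad K=J+J^\dagger,\qquad \hat n=\sum_i\alpha_i^\dagger\alpha_i .
\]
Let $\psi(0)$ have all $\beta$-modes filled and all $\alpha$-modes empty, and let $\psi(t)=e^{-itK}\psi(0)$. Write $P=\sum_lp_lv_lv_l^\dagger$ with orthonormal $v_l$. The operators $\tilde\alpha_l=\sum_i\overline{(v_l)_i}\,\alpha_i$ and $\tilde\beta_l=\sum_i\overline{(v_l)_i}\,\beta_i$ again satisfy the anticommutation relations, and $J=\sum_lp_l\tilde\alpha_l^\dagger\tilde\beta_l$. This change of basis fixes $\hat n$, and fixes $\psi(0)$ up to a phase. Hence, up to that phase,
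\begin{equation}\label{eq:product}
\psi(t)=\prod_l\big(\cos(p_lt)\,\tilde\beta_l^\dagger-i\sin(p_lt)\,\tilde\alpha_l^\dagger\big)\ket{\rm vac}.
\end{equation}
So $\hat n$ is distributed as a sum of independent Bernoulli variables with means $\sin^2(p_lt)$. At $t=\pi/2$ we have, with certainty,
\begin{equation}\label{eq:sure}
\dim\ker(P-I)\le\hat n\le\operatorname{rank}P .
\end{equation}

\emph{Simulation.} We claim that if $\|P\|_F^2\le9m$, then $O(\sqrt{Nm}+L)$ calls prepare $\psi(\pi/2)$ to error $\tau=\delta(9m)^{-3}/4$.

Let $\Pi$ project onto $\hat n\le M$. Since $J$ raises $\hat n$ by one, $K_M:=\Pi K\Pi=\Pi J+(\Pi J)^\dagger$. Moreover,
\[
\Pi J=A^\dagger(P\otimes I)B,\qquad A=\sum_i\ket i\otimes\alpha_i\Pi,\qquad B=\sum_j\ket j\otimes\beta_j .
\]
The operators $A,B$ do not depend on $P$. They satisfy $A^\dagger A=\Pi\hat n\Pi\preceq MI$ and $B^\dagger B\preceq NI$. Thus $O(1)$ calls give a block-encoding of $K_M$ with normalization $2\sqrt{NM}$. By Fact~\ref{f:sim}, $O(\sqrt{Nm}+L)$ calls simulate $e^{-i\pi K_M/2}$ to error $\tau/2$.

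For $0\le t\le\pi/2$, the mean of $\hat n$ is at most $(\pi/2)^2\,9m\le23m$. Therefore $\Pr[\hat n\ge M]\le(23em/M)^M\le4^{-M}$, and $\|(I-\Pi)\psi(t)\|\le2^{-M}$. If $\chi$ is the component of $\psi$ with $\hat n=M+1$, then
\[
\tfrac{d}{dt}\Pi\psi=-iK_M\Pi\psi-iJ^\dagger\chi,\qquad
\|J^\dagger\chi\|\le\sum_l|p_l|\,\|\tilde\alpha_l\chi\|\le\|P\|_F\sqrt{M+1}\,\|\chi\|\le M2^{-M}.
\]
Duhamel's formula gives $\|\psi(\pi/2)-e^{-i\pi K_M/2}\psi(0)\|\le(1+2M)2^{-M}\le\tau/2$, which proves the claim.

\emph{Proof of (i).} For each $i\ge0$ with $m_i:=4^im\le N$, estimate $\|P\|_F$ to error $\sqrt{m_i}$ with failure probability $\delta(36m_i)^{-3}$ (Fact~\ref{f:ae}). Together these estimates cost
\[
O\Big(\sum_i\sqrt{N/m_i}\,(L+\log m_i)\Big)=O(\sqrt{Nm}).
\]
Accept if the $i$-th estimate exceeds $2\sqrt{m_i}$ for some $i$. Otherwise run the simulation, measure $\hat n$, and accept if and only if $\hat n\ge k$.

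If $\operatorname{rank}P<k$, then $\|P\|_F^2<m$, so no correct estimate causes acceptance. By \eqref{eq:sure}, the acceptance probability is at most $\sum_i\delta(36m_i)^{-3}+2\tau\le\delta k^{-3}$.

Now let $\dim\ker(P-I)\ge j\ge k$, so that $j\le\|P\|_F^2$. If $\|P\|_F^2\le9m$, then by \eqref{eq:sure} the test rejects with probability at most $2\tau\le\delta j^{-3}$. Otherwise choose $i$ with $9m_i<\|P\|_F^2\le36m_i$. Then $m_i\le N$, and the $i$-th estimate causes acceptance except with probability $\delta(36m_i)^{-3}\le\delta j^{-3}$.

\emph{Proof of (ii).} Take $k=1$, and estimate $\|P\|_F$ to error $\sqrt m$ with failure probability $\delta/2$. Assume the estimate is correct. If it exceeds $2\sqrt m$, then applying $P$ to half of a maximally entangled state succeeds with amplitude at least $\sqrt{m/N}$. Amplify this to probability $1-\delta/2$ with $O(L\sqrt{N/m})$ calls (Fact~\ref{f:aa}), and return that half.

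Otherwise $\|P\|_F^2\le9m$, and we prepare $\psi(\pi/2)$, which lies in the subspace $\hat n\ge1$. On this subspace the map
\[
\sum_i\ket i\otimes\alpha_i\hat n^{-1/2}=\sum_lv_l\otimes\tilde\alpha_l\hat n^{-1/2}
\]
is an input-independent isometry. Apply it and return the first register. By \eqref{eq:product}, the terms with $p_l=0$ vanish on $\psi(\pi/2)$. The simulation error costs at most $2\tau\le\delta/2$ in weight.
\end{proof}

\subsection{A rational window function}

We need a filter whose poles stay away from the real axis, and whose \emph{weight}, defined below, does not grow with the accuracy. The proof combines the classical construction of cutoff functions by repeated convolution \cite[Section 1.3]{Hormander} with an expansion of Helffer--Sj\"ostrand type \cite[Chapter 2]{Davies}.

\begin{lemma}\label{lem:rational}
Let $\cI\subseteq[-1,1]$ be a closed interval, $\eta\in(0,1]$, and $\ell\ge2$ an integer. Put $h_\ell=\sum_{j\le\ell}1/j$ and $\rho=\eta/(8h_\ell)$. There is a finite sum
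\begin{equation}\label{eq:r}
r(t)=\re\sum_\nu\frac{c_\nu}{t-x_\nu-iy_\nu},\qquad x_\nu\in[-2,2],\quad y_\nu\in[\rho,1],
\end{equation}
of weight $\sum_\nu|c_\nu|/y_\nu^2=O(1/\eta)$, such that $|r-1|\le2^{-\ell}$ on $\cI$ and $|r|\le2^{-\ell}$ on $\mathbb R\setminus\cI^\eta$.
\end{lemma}

\begin{proof}
Let $u_w$ be the uniform probability density on $[-w,w]$. Its derivative is a measure of total variation $1/w$. Define $f$ by convolving the indicator of $\cI^{\eta/2}$ with
\begin{itemize}
\item a smooth probability density supported in $[-\eta/12,\eta/12]$,
\item two copies of $u_{\eta/12}$, and
\item the densities $u_{\eta/(4jh_\ell)}$ for $j=1,\dots,\ell$.
\end{itemize}
The half-widths add up to $\eta/2$. So $f$ is smooth, equals $1$ on $\cI$, and vanishes outside $\cI^\eta\subseteq[-2,2]$. Placing the derivatives on distinct factors gives
\begin{equation}\label{eq:der}
\|f\|_1\le3,\quad\|f'\|_1\le2,\quad\|f'''\|_1\le\frac{288}{\eta^2},\quad
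\rho^q\|f^{(q+2)}\|_1\le\frac{24}{\eta}\,q!\,2^{-q}\quad(0\le q\le\ell).
\end{equation}

For real $t$, which we suppress in the notation, and $y>0$, put
\[
C_p(y)=\frac1{\pi i}\int\frac{f^{(p)}(x)}{x-t-iy}\,dx,\qquad
\Psi_n(y)=\sum_{p=0}^n\frac{(-iy)^p}{p!}C_p(y).
\]
Integration by parts gives $C_p'=iC_{p+1}$, and hence $\Psi_n'(y)=i(-iy)^nC_{n+1}(y)/n!$. As $y\downarrow0$, each $C_p$ stays bounded because $f$ is smooth, and the Poisson integral $\re C_0$ tends to $f(t)$. Using $|C_p(y)|\le\|f^{(p)}\|_1/(\pi y)$ and \eqref{eq:der}, we obtain
\[
|\re\Psi_{\ell+1}(\rho)-f(t)|\le\int_0^\rho\frac{y^{\ell}\|f^{(\ell+2)}\|_1}{\pi(\ell+1)!}\,dy
\le\frac{24\rho\,2^{-\ell}}{\pi\eta(\ell+1)^2}\le2^{-\ell-1}.
\]
The formulas for $C_0'$ and $\Psi_2'$ also give
\begin{align*}
\Psi_{\ell+1}(\rho)={}&C_0(1)-i\int_\eta^1C_1(y)\,dy-i\eta C_1(\eta)-\frac{\eta^2}2C_2(\eta)\\
&+\frac i2\int_\rho^\eta y^2C_3(y)\,dy+\sum_{p=3}^{\ell+1}\frac{(-i\rho)^p}{p!}C_p(\rho).
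\end{align*}
As a function of $t$, each $C_p(y)$ is an integral of simple fractions with poles at distance $y$ from the real axis. Its weight is $\|f^{(p)}\|_1/(\pi y^2)$. By \eqref{eq:der}, each of the six terms above has weight $O(1/\eta)$.

Complex conjugation preserves the real part and moves all poles into $[-2,2]+i[\rho,1]$. Partition this rectangle into small cells, and collect the coefficients in each cell at one of its points. For a fine enough partition, this changes the function by at most $2^{-\ell-1}$, uniformly in $t$, and at most doubles the weight.
\end{proof}

\subsection{Amortizing the calls to a filter}

A \emph{transducer} \cite{BJY} is a unitary $S=(S_{ij})_{i,j\in\{0,1\}}$ on a space $\cH\oplus\cL$, which for us is finite-dimensional. Its transfer function is the rational function
\[
G(z)=S_{00}+zS_{01}(I-zS_{11})^{-1}S_{10}=\sum_{n\ge0}G_nz^n,
\]
where $G_0=S_{00}$ and $G_n=S_{01}S_{11}^{n-1}S_{10}$. For $|z|<1$,
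\begin{equation}\label{eq:transfer}
G(z)x=y\quad\Longleftrightarrow\quad S(x\oplus zv)=y\oplus v\ \text{ for some }v\in\cL .
\end{equation}
Comparing norms gives $\|G(z)\|\le1$. Since $G$ is rational, it has no pole in the closed unit disc, and the bound holds there too.

\begin{lemma}\label{lem:reuse}
Let $\varrho\in(0,1/2]$, $g\ge0$ and $\ell\ge1$. Suppose that $G(1)$ is unitary, and that on the disc $|z-1|\le\varrho$ the function $G$ has no pole and $\|G(z)\|\le2^g$. Then $O((g+\ell)/\varrho)$ controlled calls to $S^{\pm1}$ simulate $G(1)$ to error $2^{-\ell}$.
\end{lemma}

\begin{proof}
Put $w=\lceil6/\varrho\rceil$, $s=\lceil g+2\ell\rceil+c$ for a large constant integer $c$, and $D=sw$. Let $K$ be a sum of $s$ independent uniform variables on $\{0,\dots,w-1\}$. Given $K$, let $m$ be uniform on $\{K+1,\dots,K+D\}$. Define $\Sigma_m=\sum_{n<m}G_n$ and $\overline G=\E\,\Sigma_m$.

Let $\mathcal D$ be the union of the discs $|z|\le1$ and $|z-1|\le\varrho$. Taking residues at $0$ and $1$ gives
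\[
G(1)-\overline G=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{G(z)}{z-1}\,\E[z^{-m}]\,dz .
\]
On the contour, $1\le|z|\le3/2$ and $|z-1|\ge\varrho$, so
\[
|\E\,z^{-m}|\le\Big|\frac1w\sum_{j<w}z^{-j}\Big|^s\le\Big(\frac{3}{w|z-1|}\Big)^s\le2^{-s}\frac{\varrho}{|z-1|}.
\]
The integral of $\varrho/|z-1|^2$ over each of the two arcs is $O(1)$. Hence $\kappa:=\|G(1)-\overline G\|=O(2^{g-s})$.

To implement $\overline G$, use the reuse circuit of \cite{BJY} on $(\mathbb C^{4D}\otimes\cH)\oplus\cL$. For $j=1,\dots,4D$ in turn, it applies $S$ to $(\ket j\otimes\cH)\oplus\cL$. Its block from slot $i$ to slot $j$ is $G_{j-i}$ if $j\ge i$, and zero otherwise. For fixed $K$, start in the uniform superposition of the $D$ slots $4D+1-m$ with $K<m\le K+D$. At the end, project onto the uniform superposition of all $4D$ slots. The resulting operator on $\cH$ is
\[
\frac1{\sqrt D\sqrt{4D}}\sum_{m=K+1}^{K+D}\Sigma_m .
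\]
Now hold $K$ in a register with amplitudes $\sqrt{\Pr[K]}$, and project onto the same state at the end. This encodes $\overline G/2$ with $4D$ calls.

One round of oblivious amplitude amplification (Fact~\ref{f:aa}) gives a block within $O(\kappa)$ of $G(1)$. As $G(1)$ is unitary, the part of the output outside this block has norm $O(\sqrt\kappa)$. For large $c$, the total error is at most $2^{-\ell}$.
\end{proof}

\begin{lemma}\label{lem:amort}
Let $r$ have the form \eqref{eq:r}, with weight at most $\Lambda$. Put $X=H/a$ and $F=(I-ir(X))(I+ir(X))^{-1}$. Consider a circuit made of input-independent gates and $T$ controlled calls to $F^{\pm1}$. It can be simulated to error $2^{-\ell}$ with $O((T+\ell)\Lambda+\ell/\rho)$ queries.
\end{lemma}

\begin{proof}
\emph{One pole.} With the Pauli matrices $\sigma_x,\sigma_z$, let
\[
M_\nu=\tfrac14\big[(X-x_\nu I)\otimes\sigma_z+y_\nu I\otimes\sigma_x\big],\qquad
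M_\nu^2=\tfrac1{16}\big[(X-x_\nu I)^2+y_\nu^2I\big]\otimes I .
\]
By Fact~\ref{f:arith}, $O(1)$ queries implement a Hermitian unitary
$R_\nu=\left(\begin{smallmatrix}M_\nu&B\\B^\dagger&M'\end{smallmatrix}\right)$. From $R_\nu^2=I$ we get $\|B\|^2\le1-y_\nu^2/16$, and then $M'^2\succeq(y_\nu^2/16)I$.

Put $W_\nu=i(I\oplus-I)R_\nu$. Then $\im W_\nu=M_\nu\oplus(-M')$, and $\re W_\nu$ is block off-diagonal. In particular, every eigenvalue of the unitary $W_\nu$ is at distance at least $y_\nu/4$ from $1$. Define
\[
Y_\nu(z)=(I+zW_\nu)(I-zW_\nu)^{-1}=2(I-zW_\nu)^{-1}-I .
\]
We have $Y_\nu(1)=i(\im W_\nu)^{-1}(I+\re W_\nu)$, whose upper left block is $iM_\nu^{-1}$. The resolvent identity gives
\begin{equation}\label{eq:lip}
\|Y_\nu(z)-Y_\nu(1)\|\le64|z-1|/y_\nu^2\qquad\text{for }|z-1|\le y_\nu/8 .
\end{equation}
Choose $\xi\in\mathbb R^2$ with $(\xi_1+i\xi_2)^2=\overline{c_\nu}/4$, and set $V_\nu x=(x\otimes\xi)\oplus0$. Then $\|V_\nu\|^2=|c_\nu|/4$, $\xi^\top\sigma_z\xi=\re c_\nu/4$ and $\xi^\top\sigma_x\xi=-\im c_\nu/4$. Consequently
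\[
V_\nu^\dagger Y_\nu(1)V_\nu=i\,\frac{(\re c_\nu)(X-x_\nu I)-(\im c_\nu)y_\nu I}{(X-x_\nu I)^2+y_\nu^2I},
\]
which is $i$ times the $\nu$-th term of $r(X)$.

\emph{One call.} Let $W=\bigoplus_\nu W_\nu$, $Y=\bigoplus_\nu Y_\nu$ and $Vx=\bigoplus_\nu V_\nu x$. The circuits for the $W_\nu$ differ only in input-independent gates, so $W$ costs $O(1)$ queries. Define the transducer
\[
S=(I-\Omega)^{-1}(I+\Omega)\,(I\oplus W),\qquad\Omega=\begin{pmatrix}0&-V^\dagger\\V&0\end{pmatrix}.
\]
The factor $(I-\Omega)^{-1}(I+\Omega)$ is an input-independent unitary. The equation $S(x\oplus zv)=y\oplus v$ reads
\[
y-x=-V^\dagger(I+zW)v,\qquad(I-zW)v=V(x+y).
\]
By \eqref{eq:transfer}, the transfer function is $F(z)=2(I+V^\dagger Y(z)V)^{-1}-I$. Since $V^\dagger Y(1)V=ir(X)$, we have $F(1)=F$.

Let $\varrho=\min\{\rho/8,1/(32\Lambda)\}$. For $|z-1|\le\varrho$, inequality \eqref{eq:lip} gives
\[
\|V^\dagger(Y(z)-Y(1))V\|\le16\Lambda\varrho\le1/2 .
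\]
Also $\|(I+ir(X))^{-1}\|\le1$. So $F(z)$ has no pole on this disc, and $\|F(z)\|\le1+64\Lambda\varrho$ there. For $F^{-1}$, replace $r$ by $-r$. For a call controlled by a projector $E$ on the other registers, replace $V$ and $W$ by $V\otimes E$ and $W\otimes I$.

\emph{The whole circuit.} Let $\cH$ be the space of the circuit, and give the $t$-th call its own space $\cL_t$. On $\cH\oplus\cL_1\oplus\dots\oplus\cL_T$, apply the gates in order, with each call replaced by its transducer on $\cH\oplus\cL_t$. By \eqref{eq:transfer}, the transfer function $G(z)$ of this unitary is the circuit with each call replaced by its transfer function. Thus $G(1)$ is the desired circuit, and for $|z-1|\le\varrho$,
\[
\|G(z)\|\le(1+64\Lambda\varrho)^T\le2^{100T\Lambda\varrho}.
\]
The factor $W$ of the $t$-th call acts only on $\cL_t$, so it commutes with all earlier operations. These $T$ factors can therefore be applied first, as one direct sum, with $O(1)$ queries in total. Lemma~\ref{lem:reuse} now gives the cost $O(T\Lambda+\ell/\varrho)$.
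\end{proof}

\begin{corollary}\label{cor:ideal}
Let $\cI\subseteq[-a,a]$, $\eta\in(0,a]$, and let $\ell\ge2$ be an integer. There is a function $p:\mathbb R\to[-1,1]$, equal to $1$ on $\cI$ and to $0$ outside $\cI^\eta$, and an exact block-encoding of $p(H)$ with normalization $1$, with the following property. Any circuit that accesses the input through $T\ge1$ calls to this encoding can be simulated to error $O(T2^{-\ell})$ with $O\big(\frac a\eta(T+\ell\log\ell)\big)$ queries.
\end{corollary}

\begin{proof}
Rescale so that $a=1$, and take $r$ from Lemma~\ref{lem:rational}. Let $r_*$ equal $1$ on $\cI$, $0$ outside $\cI^\eta$, and $r$ elsewhere. Define $F_*$ from $r_*$ as $F$ was defined from $r$. Then $\|F-F_*\|\le2^{1-\ell}$. For $p=2r_*/(1+r_*^2)$ we have $p(H)=\frac i2(F_*-F_*^\dagger)$, which is block-encoded by one controlled call to each of $F_*^{\pm1}$. Replace $F_*$ by $F$ throughout the circuit, and apply Lemma~\ref{lem:amort} with $\Lambda=O(1/\eta)$ and $1/\rho=O(\log\ell/\eta)$.
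\end{proof}

\subsection{Counting eigenvalues in a window}

The next test allows eigenvalues arbitrarily close to the ends of the window. It therefore needs no preliminary singular value estimate.

\begin{lemma}[$\QWIN$]\label{lem:window}
Let $\cI\subseteq[-a,a]$, $\eta\in(0,a]$ and $k\in[N]$. There is a test $\QWIN(\cI,\eta,k,\delta)$ with $O\big(\frac a\eta(\sqrt{Nk}+\Gamma(L))\big)$ queries such that:
\begin{enumerate}
\item if $\cI$ contains $j\ge k$ eigenvalues of $H$, it rejects with probability at most $\delta j^{-3}$;
\item if $\cI^\eta$ contains fewer than $k$ eigenvalues, it accepts with probability at most $\delta k^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $L\le N+2$. Apply Lemma~\ref{lem:fermion}(i), with $\delta/2$, to the matrix $P=p(H)$ of Corollary~\ref{cor:ideal}. In the first case $\dim\ker(P-I)\ge j$, and in the second $\operatorname{rank}P<k$. The test makes $T=O(\sqrt{N(k+L)})=O(N)$ calls.

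Choose $\ell=O(L+\log N)$ so that the simulation changes probabilities by at most $\delta N^{-3}/2$. Since $\ell=O(N)$, we have $\ell\log\ell=O(L\log N+\log^2N)=O(\Gamma(L))$. This proves the lemma for $L\le N+2$.

For $L>N+2$, put $R=\lceil L/N\rceil$ and take the majority of $2R+1$ runs with failure parameter $2^{-N-2}$. If one run errs with probability $q\le2^{-N-2}w$, where $w\le1$, then the majority errs with probability at most
\begin{equation}\label{eq:majority}
\binom{2R+1}{R+1}q^{R+1}\le4^Rq^{R+1}\le\delta w .
\end{equation}
The cost is $O(R\cdot\frac a\eta N\log N)=O(\frac a\eta L\log N)$.
\end{proof}

The gate-efficient version estimates a trace on a maximally entangled state, as in \cite{CS,Rall}.

\begin{lemma}\label{lem:cheap}
The two cases of Lemma~\ref{lem:window} can be distinguished with error probability $\delta$ using $O(\frac a\eta\sqrt{Nk}\,L\log N)$ queries to an $(a,b,\eta/4)$-block-encoding. The test uses $O(b+\log N)$ further gates per query and $O(b+\log N)$ qubits.
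\end{lemma}

\begin{proof}
Averaging $U_H$ and $U_H^\dagger$ gives an exact encoding of a Hermitian matrix $H'$ with $\|H'\|\le a$ and $\|H'-H\|\le\eta/4$. By Weyl's inequality, in the first case $H'$ has at least $k$ eigenvalues in $\cI^{\eta/4}$. In the second case it has fewer than $k$ in $\cI^{3\eta/4}$.

Let $P=p(H')$, where $p$ is given by Fact~\ref{f:poly} for the interval $\cI^{\eta/4}\cap[-a,a]$, margin $\eta/2$ and $\tau=1/(8N)$. The two cases give $\|P\|_F^2\ge k-1/4$ and $\|P\|_F^2\le k-3/4$. The square roots of these bounds differ by at least $1/(4\sqrt k)$. So it suffices to estimate $\|P\|_F$ to error $1/(10\sqrt k)$. By Fact~\ref{f:ae} this takes $O(\sqrt{Nk}\,L)$ calls to the encoding of $P$, each with $O(\frac a\eta\log N)$ queries. The gate and qubit counts follow from the same two facts.
\end{proof}

\subsection{Certifying a pair of eigenvalues}

Put $\phi(t)=\min\{t,1/t\}$ for $t>0$, and $\phi(0)=0$. Summing two geometric series gives
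\begin{equation}\label{eq:phi}
\sum_{s\in\mathbb Z}\phi(2^st)\le4\qquad(t\ge0).
\end{equation}

\begin{lemma}[$\QPAIR$]\label{lem:pair}
Let $0<\eta\le a/8$ and $x,y\in[-a,a]$, with $8\eta\le x-y\le22\eta$. There is a test $\QPAIR(x,y,\eta,\delta)$ with $O(\frac a\eta\Gamma(L))$ queries such that:
\begin{enumerate}
\item if both $x$ and $y$ are within $\eta$ of the spectrum, it accepts with probability at least $1-\delta$;
\item if $x$ or $y$ is at distance at least $3\eta$ from the spectrum, it accepts with probability at most $\delta N^{-2}\max_{i,j}\phi(|\lambda_i-\lambda_j|/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:majority} we may assume $L\le N+2$. Apply Lemma~\ref{lem:fermion}(ii) and Corollary~\ref{cor:ideal} to $[x-\eta,x+\eta]\cap[-a,a]$, with margin $\eta$ and $\ell=O(L+\log N)$. Do the same for $y$. With $O(\frac a\eta\Gamma(L))$ queries, this prepares two registers. In case 1, their joint state has weight at least $1-\delta/2$ on the \emph{good} pairs of eigenvectors, those with $|\lambda_i-x|\le2\eta$ and $|\lambda_j-y|\le2\eta$.

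We check these registers with polynomial filters, which are implemented exactly. Let $n$ be the largest odd integer not exceeding $\max\{1,a/(13\eta)\}$, so that $n\ge a/(39\eta)$. Let $T_n$ be the Chebyshev polynomial, and consider the odd polynomial $q_0(t)=T_n(t)^2/(nt)$. Since $|T_n(t)|=|\sin(n\arcsin t)|$ on $[-1,1]$, we have there
\[
|q_0(t)|\le\phi(n|t|),\qquad\text{and}\qquad|q_0(t)|\ge\tfrac4{\pi^2}n|t|\quad\text{if }n|t|\le1 .
\]
Write $t_{ij}=(\lambda_i-\lambda_j)/(2a)\in[-1,1]$. A good pair has $4\eta\le\lambda_i-\lambda_j\le26\eta$, and hence $2/39\le nt_{ij}\le1$. So for some integer $R=O(L)$, the even polynomial $q=1-(1-q_0^2)^R$ satisfies $q(t_{ij})\ge1-\delta/8$ on good pairs. It maps $[-1,1]$ into $[0,1]$, and for all pairs
\begin{equation}\label{eq:q}
q(t_{ij})\le R\,\phi(n|t_{ij}|)\le78R\,\phi(|\lambda_i-\lambda_j|/\eta).
\end{equation}

Set $\tau=\delta/(78RN^2)$. Fact~\ref{f:poly} gives a polynomial $p_x$, bounded by $1$ on $[-a,a]$, that is at least $1-\tau$ within $2\eta$ of $x$ and has modulus at most $\tau$ at distance $3\eta$ or more. Define $p_y$ likewise. Apply to the two registers a block-encoding, with normalization $1$, of
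\[
q\Big(\frac{H\otimes I-I\otimes H}{2a}\Big)\,\big(p_x(H)\otimes p_y(H)\big),
\]
and accept if its ancillas are measured to be zero. This takes $O(\frac a\eta(L+\log N))$ queries.

The operator is diagonal in the product eigenbasis. So for any state of the registers, the acceptance probability is the corresponding weighted average of $|q(t_{ij})p_x(\lambda_i)p_y(\lambda_j)|^2$. In case 1 it is at least $(1-\delta/2)(1-\delta/8)^2(1-\tau)^4\ge1-\delta$. In case 2 it is at most $\tau\max_{i,j}q(t_{ij})$, and \eqref{eq:q} finishes the proof.
\end{proof}

\section{Main algorithms}\label{sec:main}

Like the algorithm of \cite{CS}, ours has two phases. Algorithm~\ref{alg:scale} finds the size of the gap up to a constant factor, and Algorithm~\ref{alg:gap} locates its endpoints. Replacing $(H,k)$ by $(-H,N-k)$ if necessary, we assume $k\le N/2$. Then $\sqrt{N(k+1)}=O(\sqrt{k(N-k)})$. Both phases use a search with overlapping intervals, as in \cite{LT}.

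\begin{lemma}[$\QLOC$]\label{lem:locate}
Let $-a\le l\le r\le u\le a$. Suppose that $H$ has no eigenvalue in $(u,u+(r-l)/3]$, and that the $j$-th largest of its eigenvalues in $[-a,u]$ lies in $[l,r]$. Call this eigenvalue $\xi$. For any $\eta>0$, with $O\big(\frac a\eta(\sqrt{Nj}+\Gamma(L))\big)$ queries one can find a subinterval of $[l,r]$, of length at most $\eta$, that contains $\xi$ with probability at least $1-\delta$.
\end{lemma}

The choice $l=-a$, $r=u=a$ always satisfies the hypotheses, with $\xi=\lambda_j$. We denote this case by $\QLOC(j,\eta,\delta)$.

\begin{proof}
While $w=r-l$ exceeds $\eta$, run $\QWIN$ on $[r-w/3,u]$ with margin $w/3$ and threshold $j$. A correct run accepts if $\xi\ge r-w/3$ and rejects if $\xi<r-2w/3$. On acceptance set $l\gets r-2w/3$, and on rejection set $r\gets r-w/3$. Either update keeps $\xi$ in the interval and multiplies its length by $2/3$.

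The number of steps is known in advance. Give the $i$-th step from the end, $i\ge1$, failure probability $\delta2^{-i}$. Its margin exceeds $(3/2)^{i-1}\eta/3$, and $\Gamma(L+i)\le(1+i)\Gamma(L)$. The cost bound follows because $\sum_i(1+i)(2/3)^i$ converges.
\end{proof}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Statex $\Delta\gets\QSCALE(H,k,\delta)$
\Statex \textbf{Input:} a block-encoding of $H$, an index $k\le N/2$, and $\delta\in(0,1/4]$.
\Statex \textbf{Output:} a number $\Delta$ as in Lemma~\ref{lem:scale}.
\State $\delta'\gets\delta/16$
\For{$s=3,4,\dots$}
\State $\eta\gets a2^{-s}$
\State $x,y\gets$ the midpoints of $\QLOC(k,\eta,\delta')$ and $\QLOC(k+1,\eta,\delta')$
\If{$8\eta\le x-y\le22\eta$}
\State $A_1\gets\QPAIR(x,y,\eta,\delta')$
\State $A_2\gets\QWIN([x-\eta,a],\eta,k,\delta')$
\State $A_3\gets\QWIN([y+3\eta,a],\eta,k+1,\delta')$
\If{$A_1$ and $A_2$ accept and $A_3$ rejects} \Return $\eta$
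\EndIf
\EndIf
\EndFor
\end{algorithmic}
\caption{The scale of the $k$-th gap.}\label{alg:scale}
\end{algorithm}

\begin{lemma}[Algorithm~\ref{alg:scale}, $\QSCALE$]\label{lem:scale}
If $\Delta_k>0$, then with probability at least $1-\delta$, Algorithm~\ref{alg:scale} returns $\Delta\in(\Delta_k/20,\Delta_k]$ within $O\big(\frac a{\Delta_k}(\sqrt{Nk}+\Gamma(L))\big)$ queries.
\end{lemma}

\begin{proof}
\emph{Stopping in time.} Since $\Delta_k\le2a$, some stage $s\ge3$ has $10\eta\le\Delta_k<20\eta$. Suppose this stage is reached and its five subroutine calls are correct. Then $|x-\lambda_k|\le\eta$ and $|y-\lambda_{k+1}|\le\eta$, so $8\eta\le x-y\le22\eta$. The tests $A_1$ and $A_2$ accept. The test $A_3$ rejects, because $\lambda_{k+1}<y+2\eta$. Hence the algorithm passes this stage with probability at most $5\delta'$. The costs of the stages up to it form a geometric series with the stated sum.

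\emph{Not stopping early.} Fix a stage with $\eta>\Delta_k$. Condition on any values $x,y$ with $8\eta\le x-y\le22\eta$, whether correct or not. We claim that the stage returns with probability at most
\begin{equation}\label{eq:stage}
\frac{\delta'}{N^2}\sum_{i,j}\phi\Big(\frac{|\lambda_i-\lambda_j|}\eta\Big)+\delta'\sum_{1\le i\le j<N}j^{-3}\,\mathbf 1\big[2\eta<\lambda_i-\lambda_{j+1}<28\eta\big].
\end{equation}
If $x$ or $y$ is at distance at least $3\eta$ from the spectrum, the first sum bounds the probability that $A_1$ accepts.

Otherwise, choose $i$ with $|\lambda_i-x|<3\eta$, and let $j$ be the number of eigenvalues in $[y+3\eta,a]$. Then $i\le j$. Some eigenvalue lies in $(y-3\eta,y+3\eta)$, so $j<N$ and $\lambda_{j+1}$ lies in that interval too. Thus $2\eta<\lambda_i-\lambda_{j+1}<28\eta$, and \eqref{eq:stage} is at least $\delta'j^{-3}$. There are two cases.
\begin{itemize}
\item If $j\ge k+1$, then $A_3$ rejects with probability at most $\delta'j^{-3}$.
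\item If $j\le k$, then $\lambda_{k+1}<y+3\eta$, so $\lambda_k<y+4\eta<x-2\eta$. Therefore $A_2$ accepts with probability at most $\delta'k^{-3}\le\delta'j^{-3}$.
\end{itemize}
This proves the claim.

The bound \eqref{eq:stage} does not involve $x$ or $y$, so we may sum it over the stages. By \eqref{eq:phi}, the first part contributes at most $4\delta'$. In the second part, each pair $(i,j)$ occurs in at most four stages, so the contribution is at most $4\delta'\sum_jj^{-2}\le7\delta'$. The total failure probability is at most $(5+4+7)\delta'=\delta$.
\end{proof}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Statex $[\widetilde\lambda_k,\widetilde\lambda_{k+1},\widetilde\mu_k,\widetilde\Delta_k]\gets\QGAP(H,k,\epsilon,\delta)$
\Statex \textbf{Input:} as in Algorithm~\ref{alg:scale}, and $\epsilon\in(0,1)$.
\Statex \textbf{Output:} estimates satisfying \eqref{eq:out}.
\State $\Delta\gets\QSCALE(H,k,\delta/2)$
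\State $[l,r]\gets\QLOC(k,\Delta/3,\delta/8)$ and $[l',r']\gets\QLOC(k+1,\Delta/3,\delta/8)$
\State Shrink $[l',r']$ to length at most $\epsilon\Delta/2$, by Lemma~\ref{lem:locate} for $H$ with $u=r'$, $j=1$ and $\delta/8$
\State Shrink $[-r,-l]$ to length at most $\epsilon\Delta/2$, by Lemma~\ref{lem:locate} for $-H$ with $u=-l$, $j=1$ and $\delta/8$
\State \Return $\widetilde\lambda_k=l$, \ $\widetilde\lambda_{k+1}=r'$, \ $\widetilde\mu_k=(l+r')/2$, \ $\widetilde\Delta_k=l-r'$
\end{algorithmic}
\caption{The $k$-th gap, its endpoints and its midpoint.}\label{alg:gap}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $H$ be Hermitian, given by an exact block-encoding of normalization $a$. Let $k\in[N-1]$ with $\Delta_k>0$, $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$. With probability at least $1-\delta$, Algorithm~\ref{alg:gap} halts within
\[
O\left(\frac a{\Delta_k}\left[\sqrt{k(N-k)}+\frac{\Gamma(L)}\epsilon\right]\right)
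\]
queries and returns values with
\begin{equation}\label{eq:out}
\begin{aligned}
\widetilde\lambda_k&\in[\lambda_k-\tfrac{\epsilon\Delta_k}2,\lambda_k],&\qquad
\widetilde\lambda_{k+1}&\in[\lambda_{k+1},\lambda_{k+1}+\tfrac{\epsilon\Delta_k}2],\\
|\widetilde\mu_k-\mu_k|&\le\tfrac{\epsilon\Delta_k}4,&
\widetilde\Delta_k&\in[(1-\epsilon)\Delta_k,\Delta_k].
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The failure probabilities add up to $\delta$, so assume that every call succeeds. Then $\Delta_k/20<\Delta\le\Delta_k$, and lines 1 and 2 cost $O\big(\frac a{\Delta_k}(\sqrt{k(N-k)}+\Gamma(L))\big)$.

After line 2 we have $l-r'\ge\Delta_k-2\Delta/3\ge\Delta/3$, and $(r',l)$ contains no eigenvalue. So $\lambda_{k+1}$ is the largest eigenvalue of $H$ not exceeding $r'$, and $H$ has none in $(r',r'+\Delta/9]$. These are the hypotheses of Lemma~\ref{lem:locate} in line 3. Line 4 is symmetric. Both lines have $j=1$, so each costs $O(a\Gamma(L)/(\epsilon\Delta_k))$.

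The final intervals contain $\lambda_k$ and $\lambda_{k+1}$ and have length at most $\epsilon\Delta_k/2$. The algorithm returns their inner endpoints, which gives \eqref{eq:out}.
\end{proof}

\begin{theorem}\label{thm:gates}
Let $H,k,\epsilon,\delta$ be as above, but with approximate block-encodings available on request. There is an algorithm with $O(\log N+b)$ qubits that, with probability at least $1-\delta$, achieves \eqref{eq:out} within total complexity
\[
O\left(\frac a{\Delta_k}\left[\sqrt{k(N-k)}+\frac{\sqrt N}\epsilon\right]\big(\qcost(U_H;\epsilon_{\rm enc})+b+\log N\big)\Big(L+\log\log\frac{8a}{\Delta_k}\Big)\log N\right),
\]
where $\epsilon_{\rm enc}=\epsilon\Delta_k/720$. The algorithm need not know $\Delta_k$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:cheap} for every window test, with an encoding error equal to a quarter of the margin of that test. The proof of Lemma~\ref{lem:locate} then gives the query bound $O(\frac a\eta\sqrt{Nj}\,L\log N)$.

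In Algorithm~\ref{alg:scale}, use $\delta'=\delta/(4s^2)$ at stage $s$, omit $A_1,A_2,A_3$, and return as soon as $x-y\ge8\eta$. All calls are correct with probability at least $1-2\sum_s\delta/(4s^2)\ge1-\delta$. In that event, stopping implies $\Delta_k\ge6\eta$, while $\Delta_k\ge10\eta$ forces stopping. So again $\Delta\in(\Delta_k/20,\Delta_k]$, and the last stage has $2^s<20a/\Delta_k$.

The proof of Theorem~\ref{thm:main} now applies with these costs. Every margin exceeds $\epsilon\Delta/9>\epsilon\Delta_k/180$, so no requested encoding error is below $\epsilon_{\rm enc}$. The tests run one after another on the same qubits.
\end{proof}

\section{Complexity in QRAM}\label{sec:qram}

Suppose that $H$ is stored in the quantum-accessible data structure of Kerenidis and Prakash \cite{KP}. As in \cite{CS}, the structure is built offline and its construction is not counted. It provides an $(\|H\|_F,O(\log N),\epsilon_{\rm enc})$-block-encoding at cost $\operatorname{polylog}(N/\epsilon_{\rm enc})$ when $\|H\|\le1/2$ \cite{CGJ,GSLW}.

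\begin{corollary}
Let $\|H\|\le1/2$ and $\Delta_k>0$. In this model, the guarantees \eqref{eq:out} can be achieved with probability at least $1-\delta$, using $O(\log N)$ qubits besides the QRAM and the workspace of its access routines, within total complexity
\[
\widetilde O\left(\frac{\|H\|_F}{\Delta_k}\left[\sqrt{k(N-k)}+\frac{\sqrt N}\epsilon\right]\right)
\subseteq\widetilde O\left(\frac N{\Delta_k}\left[\sqrt{\min\{k,N-k\}}+\frac1\epsilon\right]\right).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:gates} with $a=\|H\|_F\le\sqrt N/2$.
\end{proof}

For every $k$, this is at most $\widetilde O(N^{3/2}/\Delta_k+N/(\epsilon\Delta_k))$. The corresponding bound in \cite{CS} is $\widetilde O(N^2/(\epsilon^2\Delta_k^2))$.

\section{A matching lower bound in the block-encoding model}\label{sec:lower}

We use two degree bounds for real polynomials $p$ on $\{0,1\}^n$.
\begin{itemize}
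\item[(D1)] If $p$ approximates OR pointwise to error $\tau\le1/3$, then $\deg p=\Omega(\sqrt{n\min\{n,\log(1/\tau)\}})$ \cite{BCWZ,dW}.
\item[(D2)] Let $k\in[n]$. Suppose that $p$ takes values in $[-1/3,4/3]$, is within $1/3$ of $1$ on Hamming weight $k$, and is within $1/3$ of $0$ on Hamming weight $k-1$. Then $\deg p=\Omega(\sqrt{k(n-k+1)})$ \cite{NW}.
\end{itemize}

We say that $f:\mathbb R^n\to[0,1]$ has \emph{bandwidth} $\sigma$ if it is a finite sum $\sum_\omega c_\omega e^{i\omega\cdot x}$ with $\omega\in\mathbb R^n$ and $\|\omega\|_1\le\sigma$. If $\|x\|_\infty\le1$, then $s\mapsto f(sx)$ has frequencies in $[-\sigma,\sigma]$. By Bernstein's inequality \cite[Chapter 11]{Boas}, its $d$-th derivative is bounded by $\sigma^d$. So the Taylor polynomial $f_d$ of $f$ at $0$, of degree less than $d$, satisfies
\begin{equation}\label{eq:taylor}
|f(x)-f_d(x)|\le\sigma^d/d!\le2^{-d}\qquad\text{for }x\in\{0,1\}^n\text{ and }d\ge2e\sigma .
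\end{equation}
This plays the role of \cite[Lemma 3.2]{SdW}.

\begin{lemma}\label{lem:band}
Let $n\ge1$, $\delta\le1/4$, and let $f:\mathbb R^n\to[0,1]$ have bandwidth $\sigma$. Suppose that $f(0)\ge1-\delta$, and that $f(x)\le\delta$ for all $x\in[-5,5]^n$ with $\max_ix_i\ge1$. Then
\[
\sigma=\Omega\big(\sqrt{nL}+L\log(2n)\big).
\]
\end{lemma}

\begin{proof}
\emph{Polynomial bounds.} Bernstein's inequality gives $\sigma\ge f(0)-f(1,0,\dots,0)\ge1/2$. By \eqref{eq:taylor} with $d=\lceil2e\sigma+L+2\rceil$, the polynomial $1-f_d$ approximates OR to error $5\delta/4$. So (D1) gives
\begin{equation}\label{eq:or}
\sigma+L=\Omega\big(\sqrt{n\min\{n,L\}}\big).
\end{equation}
The hypotheses also hold with $1/4$ in place of $\delta$. That case of \eqref{eq:or}, together with $\sigma\ge1/2$, shows $\sigma=\Omega(\sqrt n)$.

\emph{An analytic bound.} Put $h=\pi/\ln(24n)\le1$. Let $Z_1,\dots,Z_n$ be independent, each distributed by the harmonic measure at $0$ of the strip $|\im z|<h$. Thus $Z_j=X_j+ih\varsigma_j$, where $\varsigma_j=\pm1$ and $X_j$ has density $\frac1{2h}\operatorname{sech}\frac{\pi x}{2h}$. The entire function $f$ is bounded on the product of the closed strips. Subharmonicity of $\ln|f|$, applied to one coordinate at a time, gives
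\begin{equation}\label{eq:subh}
\ln f(0)\le\E\ln|f(Z)| .
\end{equation}

Let $\mathcal E$ be the event that $\max_jX_j\ge2$ and $\|X\|_\infty\le4$. We have $\Pr[X_j>t]=\frac2\pi\arctan\big((24n)^{-t/2}\big)$. Hence $\Pr[X_j>2]\ge1/(48n)$ and $\Pr[|X_j|>4]\le\frac4\pi(24n)^{-2}$, so
\[
\Pr[\mathcal E]\ge1-e^{-1/48}-\frac4{576\pi}>\frac1{60}.
\]

Fix $X$ and $\varsigma$, and put $g(s)=e^{i\sigma s}f(X+s\varsigma)$. All frequencies of $g$ are nonnegative, so $g$ is bounded in the upper half-plane. On the real line $|g|\le1$. On the event $\mathcal E$, the hypothesis also gives $|g|\le\delta$ on $[-1,1]$. Seen from $ih$, this interval has harmonic measure $\frac2\pi\arctan(1/h)\ge1/2$ in the half-plane. Bounding $\ln|g(ih)|$ by the Poisson integral of $\ln|g|$ yields
\[
\ln|f(Z)|=\sigma h+\ln|g(ih)|\le\sigma h-\tfrac12\ln(1/\delta)\,\mathbf 1_{\mathcal E}.
\]
With \eqref{eq:subh}, this gives $\sigma h\ge\frac1{120}\ln(1/\delta)-\ln(4/3)$. In other words, $\sigma+\log(2n)=\Omega(L\log(2n))$.

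\emph{Conclusion.} Since $\log(2n)=O(\sqrt n)=O(\sigma)$, we obtain $\sigma=\Omega(L\log(2n))$. In particular $L=O(\sigma)$. For $L\le n$, \eqref{eq:or} now gives $\sigma=\Omega(\sqrt{nL})$. For $L>n$, the same bound follows from $\sqrt{nL}\le L$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $k\in[N-1]$, $0<\Delta\le a/4$, $0<\epsilon\le1/25$ and $0<\delta\le1/4$. Consider the $(a,1,0)$-block-encodings of real diagonal matrices with $\|H\|\le2\Delta$ and $\Delta_k\in[\Delta,2\Delta]$. Suppose that on each of them, with probability at least $1-\delta$, an algorithm halts within $Q$ queries and returns $\widetilde\Delta_k$ as in Problem~\ref{prob}. Then
\[
Q=\Omega\left(\frac a\Delta\left[\sqrt{k(N-k)}+\frac{\sqrt{NL}+L\log N}\epsilon\right]\right).
\]
The same holds for an algorithm that returns only $\widetilde\mu_k$.
\end{theorem}

\begin{proof}
By the symmetry $H\mapsto-H$, assume $k\le N/2$. For $\theta\in\mathbb R^N$, the unitary
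\[
U(\theta)=\sum_{i=1}^N\begin{pmatrix}\sin\theta_i&\cos\theta_i\\\cos\theta_i&-\sin\theta_i\end{pmatrix}\otimes\ket i\bra i
\]
is an exact encoding of $H=\operatorname{diag}(a\sin\theta_i)$. Abort the algorithm if it attempts more than $Q$ queries. Its amplitudes are then trigonometric polynomials in $\theta$ of total degree at most $Q$. So the probability of any output event has bandwidth $2Q$.

\emph{The terms with $\epsilon$.} Fix $k$ eigenvalues at $2\Delta$. Let the other $n=N-k\ge N/2$ be $a\sin(\gamma x_i)$, where $\gamma=5\epsilon\Delta/a\le1/20$. For $x\in[-5,5]^n$, these have modulus at most $25\epsilon\Delta\le\Delta$.

At $x=0$ the gap is $2\Delta$ and the midpoint is $\Delta$. Correct outputs then satisfy
\begin{equation}\label{eq:event}
\widetilde\Delta_k\ge2\Delta-2\epsilon\Delta,\qquad\widetilde\mu_k\le\Delta+\epsilon\Delta .
\end{equation}
If $x\in[-5,5]^n$ and $\max_ix_i\ge1$, then $\lambda_{k+1}\in[4.9\,\epsilon\Delta,\Delta]$, so $\Delta_k\in[\Delta,2\Delta]$. Correct outputs now satisfy $\widetilde\Delta_k\le2\Delta-2.9\,\epsilon\Delta$ and $\widetilde\mu_k\ge\Delta+1.45\,\epsilon\Delta$, which violates both inequalities in \eqref{eq:event}.

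Let $f(x)$ be the probability that the algorithm returns a value satisfying the relevant inequality in \eqref{eq:event}. It has bandwidth $2Q\gamma$ and satisfies the hypotheses of Lemma~\ref{lem:band}. Hence $Q=\Omega(a\Gamma(L)/(\epsilon\Delta))$.

\emph{The term with $k$.} Put $n=N-1$, $\theta^-=-\arcsin(\Delta/a)$ and $\theta^+=\arcsin(2\Delta/a)$. Set $\theta_N=0$ and $\theta_i=\theta^-+(\theta^+-\theta^-)x_i$ for $i\le n$. For $x\in\{0,1\}^n$, the eigenvalues lie in $\{2\Delta,0,-\Delta\}$. At Hamming weight $k$ we have $(\Delta_k,\mu_k)=(2\Delta,\Delta)$. At Hamming weight $k-1$ we have $(\Delta_k,\mu_k)=(\Delta,-\Delta/2)$.

Either output distinguishes these two cases with error at most $1/4$. The probability of declaring weight $k$ has bandwidth $O(Q\Delta/a)$ in $x$. By \eqref{eq:taylor} with $d\ge4$, and by (D2),
\[
Q\Delta/a+1=\Omega\big(\sqrt{k(N-k)}\big).
\]
The first part of the proof shows $Q\Delta/a=\Omega(1)$, which removes the additive constant.
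\end{proof}

The same arguments determine the dependence on $\delta$ for an extreme eigenvalue.

\begin{corollary}\label{cor:top}
Let $N\ge2$, $0<\eta\le a/20$ and $\delta\le1/4$. Estimating $\lambda_1$ to error $\eta$ with failure probability $\delta$, from an exact block-encoding and without a guiding state, takes $\Theta\big(\frac a\eta(\sqrt{NL}+L\log N)\big)$ queries in the worst case.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:locate} with $j=1$. For the lower bound, use $U(\gamma x)$ with $\gamma=3\eta/a$. At $x=0$ we have $\lambda_1=0$. For $x\in[-5,5]^N$ with $\max_ix_i\ge1$ we have $\lambda_1\ge a\sin\gamma>2\eta$. Apply Lemma~\ref{lem:band} to the probability that the estimate is at most $\eta$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For exact block-encodings, and in the parameter range of Theorem~\ref{thm:lower}, we have determined the query complexity of the $k$-th gap and its midpoint up to a constant factor. Not knowing the size of the gap costs only a constant factor, since the lower bound holds even when the gap is known to within a factor of two. A simpler variant improves the total complexity of \cite{CS} polynomially and keeps its logarithmic number of qubits.

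Two questions remain. We do not know whether the bound \eqref{eq:main} can be attained with logarithmically many qubits for all $\delta$. Also, our lower bound treats the block-encoding as a black box, so it does not show that the QRAM bound is optimal.

\appendix
\section{Preliminaries on block-encodings}\label{app}

All block-encodings in this appendix are exact, and $\tau\in(0,1/4]$.

\begin{fact}[Arithmetic \cite{GSLW,LC}]\label{f:arith}
Given block-encodings of matrices $A_j$ with normalizations $a_j$, one call to each encodes their product with normalization $\prod_ja_j$. One call to each also encodes $\sum_jc_jA_j$, with any normalization at least $\sum_j|c_j|a_j$. A known contraction, padded with zeros if necessary, is encoded without queries. A block-encoding of a Hermitian matrix can be made a Hermitian unitary, with the same normalization, using $O(1)$ calls.
\end{fact}

\begin{fact}[Polynomial filters \cite{GSLW}]\label{f:poly}
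Let $q$ be a real even or odd polynomial of degree $d$, with $|q|\le1$ on $[-1,1]$. From an $(a,b,0)$-block-encoding of a Hermitian $H$, one can encode $q(H/a)$ with normalization $1$, using $O(d)$ calls, $O((b+1)d)$ further gates and $O(b+1)$ ancillas.

In particular, let $\cI\subseteq[-a,a]$ have center $c$, and let $\eta\in(0,a]$. The even rectangle polynomial of \cite{GSLW}, of degree $O(\frac a\eta\log\frac1\tau)$, can be applied to $(H-cI)/(2a)$. This encodes $p(H)$ for a real polynomial $p$ that satisfies, on $[-a,a]$: $|p|\le1$ everywhere, $p\ge1-\tau$ on $\cI$, and $|p|\le\tau$ at distance at least $\eta$ from $\cI$.
\end{fact}

\begin{fact}[Hamiltonian simulation \cite{LC,GSLW}]\label{f:sim}
Given a block-encoding of a Hermitian $K$ with normalization $\alpha$, the unitary $e^{-itK}$ can be simulated to error $\tau$ with $O(\alpha|t|+\log(1/\tau))$ calls.
\end{fact}

\begin{fact}[Norm estimation \cite{BHMT}]\label{f:ae}
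Let $P\in\mathbb C^{N\times N}$ be encoded with normalization $1$ and $b$ ancillas. Applied to half of a maximally entangled state, the encoding succeeds with amplitude $\|P\|_F/\sqrt N$. The median of repeated amplitude estimations therefore gives $\|P\|_F$ to additive error $\kappa$, with failure probability $\tau$, using $O(J\log(1/\tau))$ calls, where $J=1+\sqrt N/\kappa$. It uses $O(b+\log N)$ further gates per call and $O(b+\log N+\log J)$ qubits.
\end{fact}

\begin{fact}[Amplification \cite{YLC,BCCKS}]\label{f:aa}
If a circuit succeeds with amplitude at least a known $\gamma>0$, then $O(\gamma^{-1}\log(1/\tau))$ calls to it and its inverse raise the success probability to $1-\tau$, without changing the state conditioned on success. If a unitary has the block $Z$ between two known subspaces, then three calls to it and its inverse give a unitary with the block $3Z-4ZZ^\dagger Z$.
\end{fact}

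\end{document}
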